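# Trade-off Functions and the Regret of Distributionally Constrained Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider online classification against an adaptive adversary who must draw each instance from some member of a fixed family of distributions. The families that permit sublinear regret for all VC classes were recently characterized. The size of that regret, for a general family, has remained open. We answer this question using the trade-off functions introduced by Dong, Roth, and Su for differential privacy. To every family we attach one curve, which records how well its members can be tested against the best reference distribution. For each fixed VC dimension, this curve determines the minimax regret over $n$ rounds up to a factor $O(\sqrt{\log^* n})$, and that factor cannot be removed from our formula.

For the family of all distributions obeying a given trade-off function, we also find the dependence on the dimension $d$. The regret is $\sqrt{dn}$ times a norm that moves from $\ell_2$ to $\ell_1$ as $d$ grows, again up to $O(\sqrt{\log^* n})$, and up to a universal constant once $d>\log_2 n$. The upper bound goes below Dudley's entropy integral by showing that a class of dimension $d$ can exploit only about $d$ scales at a time. As an application, we identify exactly the trade-off functions under which the i.i.d. rate $\sqrt{dn}$ survives.

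## 1 Introduction

A deployed classifier changes the data that it sees next, so independence is often an untenable assumption. Dropping all assumptions is no remedy, because even thresholds on a line then suffer linear regret. Rakhlin, Sridharan, and Tewari [RST11] proposed a middle course, in which the adversary is adaptive but must randomize in prescribed ways.

**Definition 1.1** ([RST11, BK25]). Let $\mathcal U$ be a nonempty family of distributions on $X$, and let $\mathcal H$ be a class of measurable functions $X\to\{\pm1\}$. In round $t=1,\dots,n$, the adversary uses the history to pick $Q_t\in\mathcal U$, and $x_t\sim Q_t$ is revealed. The learner predicts $\hat y_t\in[-1,1]$, and the adversary reveals $y_t\in\{\pm1\}$. The regret is
$$
\mathbb E\Big[\sum_t \tfrac12|\hat y_t-y_t|-\min_{h\in\mathcal H}\sum_t 1\{h(x_t)\ne y_t\}\Big].
$$
Write $R(\mathcal U,d,n)$ for the supremum of the minimax regret over finite classes of VC dimension at most $d$.

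The learner knows $\mathcal U$ and $\mathcal H$, and a fractional prediction stands for a randomized one. Finiteness only avoids measurability questions. No bound will depend on $|\mathcal H|$.

The best understood family consists of the distributions with density at most $1/\sigma$ relative to a base measure. For it, Haghtalab, Roughgarden, and Shetty [HRS21] and Block et al. [BDGR22] obtained regret $\sqrt{dn}$ up to logarithms. Block and Polyanskiy [BP23] relaxed the density bound to a divergence bound. Blanchard and Kpotufe [BK25] began the study of arbitrary families. Blanchard, Shetty, and Rakhlin [BSR26] then proved that all VC classes are learnable exactly when $\mathcal U$ is *generalized smooth*: for some distribution $P$ and some tolerance function $\rho$ with $\rho(0+)=0$, every $Q\in\mathcal U$ satisfies $Q(A)\le\rho(P(A))$ for all $A$. They also bounded the regret above and below in terms of a fragmentation number.

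To our knowledge, these results do not determine $R(\mathcal U,d,n)$ for a general family, or even for a general tolerance function. One obstacle is that the reductions in [BP23, BSR26] work at a single scale. They give up on a $\rho(\alpha)$ fraction of the rounds and treat the rest as having bounded density. Up to logarithms, this route yields at best
$$
\inf_\alpha\ \sqrt{dn\log(1/\alpha)}+n\rho(\alpha).\tag{1}
$$

Differential privacy went through the same stages, from a bounded likelihood ratio to one pair $(\epsilon,\delta)$ to a divergence. Dong, Roth, and Su [DRS19] showed that the resulting losses disappear if one keeps the whole curve of type I against type II errors, or equivalently all pairs $(\epsilon,\delta)$ at once. We bring their idea to online learning.

### 1.1 Our Contributions

**A Formula for Every Family.** We attach to $\mathcal U$ a trade-off profile, and read from it a vector $a$ with one entry per scale of the likelihood ratio. For fixed $d$, the regret lies between constant multiples of $\sqrt n\,\|a\|_2$ and $\sqrt{n\log^*n}\,\|a\|_2$, and both ends occur. No structure is assumed of $\mathcal U$. The improvement over (1) can be polynomial in $n$.

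**A Transition in the Dimension.** When $\mathcal U$ is defined by a trade-off function, the correct norm of $a$ changes with $d$, from $\ell_2$ to $\ell_1$. As a result, the regret can grow *linearly* in $d$ up to $d\approx\log n$, and only afterwards like $\sqrt d$.

**Beating the Entropy Integral.** Chaining pays for each scale separately and gives $\|a\|_1$. We show that $d$ monotone paths, defined through shattered sets, mark the scales at which a hypothesis can profit at each time. This is our main technical step.

**The Boundary of the i.i.d. Rate.** Regret $O(\sqrt{dn})$ is attainable under a trade-off function $f$, uniformly in $d$ and $n$, if and only if $\int_0^\infty\sqrt{1-f(e^{-u^2})}\,du<\infty$.

## 2 Trade-off Profiles and Their Basic Properties

Throughout, $n\ge d\ge1$, and $\log^*n$ is the iterated logarithm, taken to be at least 1. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless we say otherwise.

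### 2.1 Trade-off Functions and $f$-Smoothness

Following [DRS19], let
$$
T(P,Q)(\alpha)=\inf\{1-\mathbb E_Q\phi:\ 0\le\phi\le1,\ \mathbb E_P\phi\le\alpha\}.
$$
The functions of this form are called trade-off functions. They are exactly the convex, continuous, non-increasing $f:[0,1]\to[0,1]$ with $f(\alpha)\le1-\alpha$.

**Definition 2.1.** The *trade-off profile* of $\mathcal U$ is
$$
f_{\mathcal U}(\alpha)=\sup_P\ \inf_{Q\in\mathcal U}\ T(P,Q)(\alpha).
$$
Given a trade-off function $f$ and an atomless distribution $P$, the *$f$-smooth family* is $\mathcal U_f=\{Q:T(P,Q)\ge f\}$.

The profile is non-increasing, and the profile of $\mathcal U_f$ is at least $f$. Being $f$-smooth is generalized smoothness with the concave tolerance function $1-f$.

### 2.2 A Norm on Scales

Let $f:[0,1]\to[0,1]$ be non-increasing. Put $\alpha_k=e^{-2^k}$, $\rho_0=1$, and $\rho_k=1-f(\alpha_k)$ for $k\ge1$. Let $K$ be the largest $k$ with $n\rho_k\ge d2^k$. Then $0\le K\le\log_2(n/d)$.

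**Definition 2.2.** The *scale vector* of $f$ is $a=(a_0,\dots,a_K)$, where $a_k=\sqrt{2^k\rho_k}$. For $m\ge1$, let
$$
\|a\|_{(m)}=\max\Big\{\sum_k a_k\sqrt{\tau_k}:\ 0\le\tau_k\le1,\ \sum_k\tau_k\le m\Big\}.
$$

Informally, with probability $\rho_k$ the adversary can aim with about $2^k$ bits of precision, and $\tau_k$ is the fraction of the time for which this ability is useful. The norm is equivalent to the one that governs the tails of Rademacher sums [MS90]. From the definition,
$$
\|a\|_{(1)}=\|a\|_2,\qquad \|a\|_{(cm)}\le\sqrt c\,\|a\|_{(m)}\quad(c\ge1),\qquad \|a\|_{(m)}\le\|a\|_1 .
$$
The last inequality is an equality when $m\ge K+1$.

### 2.3 A Primal-Dual Coupling

The duality of [DRS19] turns a trade-off function into a collection of $(\epsilon,\delta)$ guarantees. In our setting, each guarantee says that all but $\delta$ of the mass of $Q$ has density at most $e^\epsilon$. The next lemma applies the rejection sampling coupling of [HRS21, BP23] to the whole collection at once. Set
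$$
r_k=\rho_k+2\cdot8^{-k},\qquad N_0=0,\qquad N_k=\lceil e^{2^{k+2}}\rceil\quad(k\ge1).
$$

**Lemma 2.3.** *Suppose $f\le f_{\mathcal U}$. There is a distribution $P$ such that every $Q\in\mathcal U$ satisfies*
$$
P(A)\le2^{-j}\alpha_j\ \Longrightarrow\ Q(A)\le\rho_j+8^{-j}\qquad\text{for all }A\text{ and all }j\ge1.\tag{2}
$$
*Moreover, let $P,Q$ be any distributions on a finite set that satisfy (2). Given $z_1,z_2,\dots$ i.i.d. from $P$, one can draw $x\sim Q$ and $J\in\{1,2,\dots,\infty\}$ so that $x=z_J$ whenever $J<\infty$, and $\Pr(J>N_k)\le r_k$ for all $k\ge0$.*

The proof is in Appendix A.

## 3 Regret Theorems

### 3.1 Arbitrary Families

**Theorem 3.1.** *Let $\mathcal U$ be any family, and let $a$ be the scale vector of any non-increasing $f\le f_{\mathcal U}$. Then*
$$
R(\mathcal U,d,n)\lesssim\sqrt{dn}\,\|a\|_{(d\log^*n)}.
$$

**Theorem 3.2.** *Let $\mathcal U$ be any family, and let $a$ be the scale vector of $f_{\mathcal U}$. If $d=1$, or if $\mathcal U$ has an atomless member, then*
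$$
R(\mathcal U,d,n)\gtrsim\sqrt{\frac{dn}{\log(2d)}}\ \|a\|_2 .
$$

The atomless member only ensures that $X$ has room for $d$ dimensions. The two bounds differ by a factor of order at most
$$
\sqrt{\log(2d)\,\min\{d\log^*n,\ \log(2n/d)\}}.
$$
Thus one curve determines the regret of every such family up to logarithms, and up to $\sqrt{\log^*n}$ for fixed $d$.

### 3.2 The Role of the Dimension

For $f$-smooth families the lower bound improves, and the norm in Theorem 3.1 turns out to be the right one.

**Theorem 3.3.** *For every trade-off function $f$ with scale vector $a$,*
$$
\sqrt{dn}\,\|a\|_{(d)}\lesssim R(\mathcal U_f,d,n)\lesssim\sqrt{dn}\,\|a\|_{(d\log^*n)}.
$$
*In particular, $R(\mathcal U_f,d,n)\asymp\sqrt{dn}\,\|a\|_1$ whenever $d\ge K+1$.*

One might suspect that the iterated logarithm is an artifact of the proof. The next result shows that it is needed.

**Proposition 3.4.** *There is a trade-off function $f$ such that $R(\mathcal U_f,1,n)\gtrsim\sqrt{n\log^*n}\,\|a\|_2$ for infinitely many $n$.*

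We prove the upper bound in Section 4 and the three lower bounds in Appendix B.

## 4 Beating the Entropy Integral

### 4.1 Tools

We use three standard results.

* **Haussler's bound** [Hau95]. Under any distribution and for $0<\eta\le1$, a class of VC dimension at most $d$ has an $\eta$-net of size at most $(30/\eta)^d$ for the probability of disagreement.
* **The Azuma–Hoeffding inequality.** Let $\xi_t\in[-1,1]$ be martingale differences, and let $u_t$ be predictable with $\sum u_t^2\le v$ surely. Then $S=\sum\xi_tu_t$ is $v$-sub-Gaussian, that is, $\mathbb Ee^{\lambda S}\le e^{\lambda^2v/2}$ for all $\lambda$.
* **Dudley's inequality** [VW96, Corollary 2.2.8]. If each increment $G(h)-G(h')$ is $\delta(h,h')^2$-sub-Gaussian for a pseudometric $\delta$ with covering numbers $\mathcal N$, then $\mathbb E\max_{\delta(h,h')\le u}|G(h)-G(h')|\lesssim\int_0^u\sqrt{\log\mathcal N(v)}\,dv$.

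We also need a maximal inequality of PAC-Bayes type.

**Lemma 4.1.** *Let $(S_\theta)_{\theta\in\Theta}$ be finitely many 1-sub-Gaussian variables. Let $\Pi$ be a measure on $\Theta$ of total mass at most $e^\Lambda$, with $\Lambda\ge0$. There is a random variable $E\ge0$ with $\mathbb EE\le3$ such that, simultaneously for all $\Delta\ge0$ and all $\Theta'\subseteq\Theta$ with $\Pi(\Theta')\ge e^{-\Delta}$, the $\Pi$-average of $S_\theta$ over $\Theta'$ is at most $2\sqrt{\Delta+\Lambda}+E$.*

*Proof.* The variable $Y=e^{-\Lambda}\sum_\theta\Pi(\theta)e^{S_\theta^2/4}$ has mean at most $\sqrt2$. By Jensen's inequality, the average $\bar S$ satisfies $\bar S^2/4\le\Delta+\Lambda+\log Y$. Take $E=2\sqrt{(\log Y)_+}$. ∎

### 4.2 Reduction to a Martingale

Fix a finite class $\mathcal H$. Merge the points that no hypothesis separates, so that $X$ becomes finite, and let $P$ be the image of the distribution from Lemma 2.3.

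Consider the laws of $(x_t,y_t)_{t\le n}$ under which every conditional law of $x_t$ given the past satisfies (2). These constraints are linear in the path probabilities, so such laws form a compact convex set. Every adversary induces a law in this set. The regret is affine both in the law and in the learner's table of predictions. By the minimax theorem, as in [RST11], we may therefore assume that the learner knows the law.

Let $\bar y_t$ be the conditional mean of $y_t$ given $x_t$ and the past, and put $\xi_t=(y_t-\bar y_t)/2$. Predicting the sign of $\bar y_t$ gives regret
$$
\tfrac12\,\mathbb E\Big[\max_h\sum_ty_th(x_t)-\sum_t|\bar y_t|\Big]\le\mathbb E\max_h\sum_t\xi_th(x_t).\tag{3}
$$

**Levels.** Draw an i.i.d. array $(z_{t,i})$ from $P$ in advance. Generate $(x_t,J_t)$ from row $t$ by Lemma 2.3, and then generate $y_t$ with fresh randomness. Say that round $t$ has *level* $k$ if $N_k<J_t\le N_{k+1}$, and level $\infty$ if $J_t=\infty$. This construction has two properties.

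1. Given the earlier rounds and their rows, round $t$ has level at least $k$ with probability at most $r_k$.
2. Given the *entire* array, the earlier rounds, and $(x_t,J_t)$, the variable $\xi_t$ has mean zero.

All sub-Gaussian estimates below are conditional on the array.

Let $\bar K$ be the largest $k$ with $nr_k\ge d2^k$, and let $\bar a_k=\sqrt{2^kr_k}$ for $k\le\bar K$. For these $k$,
$$
2^{-k}\le\bar a_k\qquad\text{and}\qquad d2^k\le\sqrt{dn}\,\bar a_k.\tag{4}
$$
For $k\le K+1$ we have $\bar a_k\le\sqrt{2^k\rho_k}+2^{1-k}$, and $\sqrt{2^{K+1}\rho_{K+1}}\le\sqrt2\,a_K$. For $K+2\le k\le\bar K$ we have $\rho_k<d2^{K+1}/n\le r_k/2$, which gives $\bar a_k\le2^{1-k}$. Since $a_0=1$, it follows that
$$
\|\bar a\|_{(m)}\lesssim\|a\|_{(m)}\qquad\text{for all }m\ge1.\tag{5}
$$
The rounds of level above $\bar K$ contribute at most $nr_{\bar K+1}<d2^{\bar K+1}\le2\sqrt{dn}\,\bar a_{\bar K}$ to (3). It remains to bound $\mathbb E\max_h\sum_{k\le\bar K}G_k(h)$, where
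$$
G_k(h)=\sum_{t\text{ of level }k}\xi_th(x_t).
$$

**Nets.** The rounds of level $k$ occupy distinct entries of the pool $Z_k=(z_{t,i})_{t\le n,\ i\le N_{k+1}}$, which has at most $ne^{9\cdot2^k}$ entries. Let $\mathcal H_k$ be an $e^{-12\cdot2^k}$-net of $\mathcal H$ under the empirical distribution of $Z_k$, with $\log|\mathcal H_k|\lesssim d2^k$. Let $\pi_kh$ be a nearest point of $\mathcal H_k$ to $h$. Then
$$
h\text{ and }\pi_kh\text{ differ on at most }ne^{-3\cdot2^k}\le n16^{-k}\text{ entries of }Z_k.\tag{6}
$$
The increments of $G_k$ are sub-Gaussian for the Euclidean distance on $Z_k$. The inequalities of Dudley and Haussler therefore give
$$
\mathbb E\max_h|G_k(h)-G_k(\pi_kh)|\lesssim\sqrt{ne^{-3\cdot2^k}\,d2^k}\lesssim2^{-k}\sqrt{dn}.\tag{7}
$$

**Capping.** Suppose a block of consecutive rounds has length at most $m/(2r_k)$. Let $N$ count its rounds of level $k$, and let $M$ be $N$ minus its compensator. By property 1, $\mathbb EM^2\le m/2$ and
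$$
(N-m)_+\le(M-m/2)_+\le M^2/(2m).
$$
Hence keeping only the first $\lfloor m\rfloor$ of these rounds discards at most two rounds in expectation.

Apply this to the whole horizon with $m=2nr_k$, and use Lemma 4.1 with counting measure on $\mathcal H_k$. Together with (4) and (7), this yields
$$
\mathbb E\max_hG_k(h)\lesssim\sqrt{dn}\,\bar a_k.\tag{8}
$$
Summing (8) over $k$ gives the chaining bound $\sqrt{dn}\,\|a\|_1$. To do better, we must use the fact that the same $h$ appears at every level.

### 4.3 Few Scales Are Active at a Time

**Proposition 4.2.** *Let $L$ be an integer with $\max\{d,16\}\le L\le\bar K$. Let $B=\{k:3\log_2L\le k\le L\}$, and let $\bar a_B$ be the restriction of $\bar a$ to $B$. Then*
$$
\mathbb E\max_h\sum_{k\in B}G_k(h)\lesssim\sqrt{dn}\,\|\bar a_B\|_{(d)}.
$$

The proof measures a version space by the mass of the tuples that it shatters. This device is due to Hanneke [Han12] and was used for sequential prediction in [GHMS23]. Our averaging over tuples is in the spirit of the fractional covers of [ABD+21].

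*Proof.* Call a term *negligible* if it is bounded, uniformly in $h$, by a random variable of mean $O(\sqrt{dn}\max_{k\in B}\bar a_k)$. By (4) and (7), replacing each $G_k(h)$ by $G_k(\pi_kh)$ has negligible total cost.

Split the rounds into $L$ consecutive blocks of length at most $2n/L$. The *cell* $(k,b)$ consists of the rounds of level $k$ in block $b$, capped at $m_k=4nr_k/L$ rounds. Capping discards $O(L^2)$ rounds in expectation, which is negligible by (4).

**Step 1: version spaces.** At the end of each block, apply Haussler's bound with $\eta=2^{-5L}$ to the instances of that block. This partitions $\mathcal H$ into $e^{O(dL)}$ parts, such that two hypotheses in the same part differ on at most $n2^{-5L}$ rounds of the block.

Let $V_b=V_b(h)$ be the intersection of the parts containing $h$ for blocks $1,\dots,b$, and let $V_0=\mathcal H$. As $h$ varies, $V_{b-1}$ takes at most $e^{O(dL^2)}$ values. The list of these values is known when block $b$ begins.

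**Step 2: monotone paths.** Let $\nu$ be the mixture that gives weight $2^{-k-1}$ to the empirical distribution of $Z_k$, for each $k\ge0$. A $j$-tuple is *shattered* by $V$ if $V$ realizes all $2^j$ sign patterns on it. Define
$$
w_j(V)=-\log\nu^{\otimes j}\{j\text{-tuples shattered by }V\}.
$$
Then $w_0=0$ and $w_{d+1}=\infty$, and each path $b\mapsto w_j(V_b)$ is non-decreasing.

Let $I_0=[0,32]$, and let $I_i=(2^{i+4},2^{i+5}]$ for $1\le i\le L$. *Mark* the pair $(i,b)$ if the interval $[w_j(V_{b-1}),w_j(V_b)]$ meets $I_i$ for some $1\le j\le d$. A path marks at most one pair per block, plus one for each boundary between the intervals that it crosses. So it marks at most $2L$ pairs. If $\tau_i=\tau_i(h)$ denotes the fraction of blocks $b$ for which $(i,b)$ is marked, then
$$
0\le\tau_i\le1\qquad\text{and}\qquad\sum_i\tau_i\le2d.\tag{9}
$$

For a cell $(k,b)$, let $j=j(k,b)$ be the largest index with $w_j(V_{b-1})\le2^{k+5}$. Call the cell *quiet* for $h$ if $w_j(V_b)\le2^{k+4}$, and *loud* otherwise. Every loud cell is marked.

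**Step 3: loud cells.** Fix $k$. For $h'\in\mathcal H_k$ and a nonempty set $F$ of blocks, the sum of $\xi_th'(x_t)$ over the cells $(k,b)$ with $b\in F$ is $|F|m_k$-sub-Gaussian. There are $e^{O(d2^k)}$ pairs $(h',F)$. By Lemma 4.1, for every $h$ the loud cells of level $k$ contribute at most
$$
\sqrt{\tau_kLm_k}\,\big(O(\sqrt{d2^k})+E_k\big)\lesssim\sqrt{dn}\,\bar a_k\sqrt{\tau_k}+\sqrt n\,2^{-k/2}\bar a_kE_k .
$$
The sum over $k$ of the last terms is negligible. By (9), the first terms sum to at most $\sqrt{dn}\,\|\bar a_B\|_{(2d)}$.

**Step 4: predictors for quiet cells.** Let $\mathbf s$ be a tuple shattered by $V$, and put
$$
U_{V,\mathbf s}=\{x:(\mathbf s,x)\text{ is shattered by }V\}.
$$
If $x\notin U_{V,\mathbf s}$, there is a pattern $\sigma$ on $\mathbf s$ such that all members of $V$ with pattern $\sigma$ agree at $x$. Take the first such $\sigma$ in a fixed order, and let $g_{V,\mathbf s}(x)$ be the common value. On $U_{V,\mathbf s}$, set $g_{V,\mathbf s}=0$.

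Suppose $(k,b)$ is quiet for $h$. Write $V=V_{b-1}$, $j=j(k,b)$, and
$$
\Delta_{k,b}=w_j(V_b)-w_j(V_{b-1})\le2^{k+4}.
$$
The integral of $\nu(U_{V,\mathbf s})$ over the $j$-tuples shattered by $V$ equals $e^{-w_{j+1}(V)}$, which is less than $e^{-2^{k+5}}$. The $j$-tuples shattered by $V_b$ have mass at least $e^{-2^{k+4}}$. By Markov's inequality, at least half of their mass lies on tuples with $\nu(U_{V,\mathbf s})\le2e^{-2^{k+4}}$. Call these tuples *good*.

We claim that for good $\mathbf s$,
$$
g_{V,\mathbf s}\text{ and }\pi_kh\text{ differ on at most }m_k'=3n16^{-k}\text{ rounds of the cell.}\tag{10}
$$
First, the number of entries of $Z_k$ that lie in $U_{V,\mathbf s}$ is at most $2^{k+1}\cdot ne^{9\cdot2^k}\cdot2e^{-2^{k+4}}\le n16^{-k}$. Second, for each pattern $\sigma$ choose $h_\sigma\in V_b$ that realizes it on $\mathbf s$. At every point outside $U_{V,\mathbf s}$, the function $g_{V,\mathbf s}$ agrees with some $h_\sigma$. Each $h_\sigma$ lies in the same part as $h$ for block $b$. So, outside $U_{V,\mathbf s}$, the functions $g_{V,\mathbf s}$ and $h$ differ on at most $2^dn2^{-5L}\le n16^{-k}$ rounds of the block. Adding (6) proves (10).

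**Step 5: the sum over one quiet cell.** Fix $(k,b)$ and condition on the first $b-1$ blocks. Let $\Theta$ consist of the triples $(V,j,\mathbf s)$ in which $V$ is a possible value of $V_{b-1}$, $w_j(V)<\infty$, and $\mathbf s$ is a $j$-tuple shattered by $V$. Give such a triple the mass $\Pi=\nu^{\otimes j}(\mathbf s)\,e^{w_j(V)}$. The total mass is $e^{O(dL^2)}$. If the cell is quiet for $h$, its good tuples have $\Pi$-mass at least $\frac12e^{-\Delta_{k,b}}$.

With all sums running over the cell, write
$$
\sum\xi_t\,\pi_kh(x_t)=\sum\xi_t\,g_{V,\mathbf s}(x_t)+\sum\xi_t\,(\pi_kh-g_{V,\mathbf s})(x_t),
$$
and average this identity over the good $\mathbf s$. By Lemma 4.1, the first sum on the right has average at most
$$
\sqrt{m_k}\,\big(2\sqrt{\Delta_{k,b}}+O(\sqrt{dL^2})+E_{k,b}\big).\tag{11}
$$

For the second sum, apply Lemma 4.1 on $\Theta\times\mathcal H_k$, with the product of $\Pi$ and counting measure. Stop each sum after $\lfloor m'_k\rfloor$ nonzero coefficients, so that it is $4m_k'$-sub-Gaussian. By (10), stopping does not alter the sums that we need. Since $L^2\le2^k$ and $\Delta_{k,b}\le2^{k+4}$, their average is at most
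$$
2\sqrt{m'_k}\,\big(O(\sqrt{d2^k})+E'_{k,b}\big).
$$
Summed over the $L\le2^{k/3}$ blocks, these bounds have mean $O(2^{-k}\sqrt{dn})$. Their total over $k\in B$ is negligible.

Similarly, the last two terms of (11), summed over the blocks, have mean $O\big(\sqrt{dn}\,\bar a_k\sqrt{L^3/2^k}\big)$. Their total is negligible because $2^k\ge L^3$ on $B$.

**Step 6: the sum over all quiet cells.** It remains to bound $\sum\sqrt{m_k\Delta_{k,b}}$ for a fixed $h$. Cells with $j=0$ contribute nothing. Group the other quiet cells of level $k$ by the index $i<k$ for which $w_j(V_b)\in I_i$.

For a cell in group $i$, the pair $(i,b)$ is marked, so the group has at most $\tau_iL$ cells. Its values $\Delta_{k,b}$ are distinct increments of $d$ non-decreasing paths inside $[0,2^{i+5}]$, so they sum to at most $d2^{i+5}$. By the Cauchy–Schwarz inequality, the group contributes at most
$$
\sqrt{m_k\,\tau_iL\,d2^{i+5}}\lesssim\sqrt{dn}\;2^{-(k-i)/2}\,\bar a_k\sqrt{\tau_i}.
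$$
For each fixed value of $k-i$, (9) bounds the sum of $\bar a_k\sqrt{\tau_i}$ over $k$ by $\|\bar a_B\|_{(2d)}\le\sqrt2\,\|\bar a_B\|_{(d)}$. Summing the geometric series in $k-i$ completes the proof. ∎

*Proof of Theorem 3.1.* Start from $L=\bar K$. While $L\ge\max\{d,16\}$, apply Proposition 4.2 and replace $L$ by $\lceil3\log_2L\rceil-1$. This produces $O(\log^*n)$ disjoint bands. At most $\max\{d,16\}$ levels remain, and we bound these by (8).

Now concatenate the maximizing vectors $\tau$ of the bands, and put $\tau_k=1$ on the remaining levels. The result has entries in $[0,1]$ that sum to $O(d\log^*n)$. So (3) is at most a constant times $\sqrt{dn}\,\|\bar a\|_{(d\log^*n)}$, and (5) finishes the proof. ∎

## 5 Application: When Does the i.i.d. Rate Survive?

For i.i.d. instances, the worst-case regret is of order $\sqrt{dn}$. Theorem 3.3 shows how much freedom the adversary can be given before this rate is lost.

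**Corollary 5.1.** *For a trade-off function $f$,*
$$
\sup_{n\ge d\ge1}\frac{R(\mathcal U_f,d,n)}{\sqrt{dn}}\asymp1+\int_0^\infty\sqrt{1-f(e^{-u^2})}\,du ,
$$
*where both sides may be infinite.*

For the Gaussian trade-off function $G_\mu=T(\mathcal N(0,1),\mathcal N(\mu,1))$, the right side is of order $1+\mu$. For example, suppose the adversary picks a vector of norm at most $\mu\sigma$, which is then perturbed by $\mathcal N(0,\sigma^2I)$. The regret is $O((1+\mu)\sqrt{dn})$ in every ambient dimension.

For fixed $d$, a weaker condition takes over.

**Corollary 5.2.** *Fix $d$ and any family $\mathcal U$, and let $\kappa=\int_0^1(1-f_{\mathcal U}(\alpha))\,d\alpha/\alpha$. If $\kappa=\infty$, then $R(\mathcal U,d,n)/\sqrt n\to\infty$. If $\kappa<\infty$, then $R(\mathcal U,d,n)\lesssim d\sqrt{(1+\kappa)\,n\log^*n}$.*

To compare with the single-scale bound, suppose that $1-f(\alpha)$ has order $(\log\frac1\alpha)^{-p}$ as $\alpha\to0$. For fixed $d$, the expression (1) has order $n^{(1+p)/(1+2p)}$. The true rates are polynomially smaller for every $p>0$. In the table, $\ell=\log(2n/d)$ and constants may depend on $f$.

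| Decay of $1-f$ | Order of $R(\mathcal U_f,d,n)$ |
|---|---|
| $0<p<1$ | $d^{p/(1+p)}\,n^{1/(1+p)}$ |
| $p=1$ and $d\le\ell$ | $d\sqrt{n\ell}$ |
| $p=1$ and $d\ge\ell$ | $\ell\sqrt{dn}$ |
| $p>1$ | $\sqrt{dn}$ |

The calculations for this section are in Appendix C.

## 6 Discussion

The regret against a distributional constraint is governed by one hypothesis testing curve. The way in which the scales of that curve combine depends on the hypothesis class: in squares for a simple class, and linearly for a rich one. This transition becomes visible only when the whole curve is kept to the end of the analysis.

Two questions remain. First, for an arbitrary family and growing $d$, our bounds differ by the logarithmic factor in Section 3.1. Closing this gap seems to require knowing which scales the family can aim at simultaneously. Second, our learner comes from a minimax argument and knows $\mathcal U$. We make no claim about efficient algorithms or about unknown families.

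## A Technical Details in Section 2

*Proof of Lemma 2.3.* For each $j\ge1$, choose $P_j$ such that $1-T(P_j,Q)(\alpha_j)\le\rho_j+8^{-j}$ for all $Q\in\mathcal U$. Let $P=\sum_j2^{-j}P_j$. If $P(A)\le2^{-j}\alpha_j$, then $P_j(A)\le\alpha_j$, and (2) follows.

For the second claim, put $M_0=0$ and $M_j=2^j/\alpha_j$ for $j\ge1$. The set $\{Q>M_kP\}$ has $P$-measure at most $1/M_k$. By (2), it has $Q$-measure at most $\rho_k+8^{-k}$.

Let $q_j$ be the $Q$-mass of the layer $\{M_{j-1}P<Q\le M_jP\}$, and select layer $j$ with probability $q_j$. Scan $z_1,z_2,\dots$, accepting a point $z$ of that layer with probability $Q(z)/(M_jP(z))$ and rejecting all other points. Let $J$ be the first accepted index, and let $x=z_J$. With the leftover probability $Q\{P=0\}$, set $J=\infty$ and draw $x$ from $Q$ conditioned on $\{P=0\}$. Then $x\sim Q$.

The probability that layer $j$ is selected and $J>N$ equals $q_j(1-q_j/M_j)^N\le M_j/N$. Hence, for $k\ge1$,
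$$
\Pr(J>N_k)\le\rho_k+8^{-k}+2M_k/N_k\le r_k .
$$
The case $k=0$ is trivial. ∎

## B Omitted Proofs in Section 3

### B.1 Binary Searches with Random Labels

Our adversaries are built from the binary search used in [BPS09, HRS21]. What is new is how the searches are scheduled across scales.

Take $d$ finite complete binary trees, and attach disjoint subsets of $X$ to their internal nodes. A hypothesis chooses one leaf in each tree. It equals $+1$ on the sets whose nodes precede that leaf in the in-order traversal of the tree, and $-1$ everywhere else. Each tree carries a class of thresholds, so the VC dimension is at most $d$.

The labels are independent uniform signs. A *search* descends one tree according to a fixed timetable. It stays at a node for a prescribed number of rounds, possibly zero. A round whose instance falls in that node's set during the visit is a *hit*. At the end of the visit, the search moves right if the labels of the hits have positive sum, and left if they have negative sum. Ties are broken by a fair coin. The distribution $Q_t$ depends only on the nodes currently being visited.

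Let $h^*$ be the hypothesis given by the final leaves. The learner has zero expected correlation with the labels, so the regret is at least $\frac12\mathbb E\sum_ty_th^*(x_t)$. A round that is not a hit contributes zero in expectation, since its label is never used. The hits of a visit contribute $|\sum y_t|$.

Suppose a visit lasts $m$ rounds, each of which is a hit with conditional probability at least $q$, and let $\lambda=mq$. The labels of its hits are not used until the visit ends. Given that there are $N$ hits, Khintchine's inequality therefore gives $\mathbb E|\sum y_t|\ge\sqrt{N/2}$. The count $N$ dominates a binomial variable $N'$ of mean $\lambda$, and Hölder's inequality gives
$$
\mathbb E\sqrt{N'}\ge(\mathbb EN')^{3/2}(\mathbb EN'^2)^{-1/2}\ge\lambda/\sqrt{1+\lambda}.
$$
Thus
$$
\text{a visit with }\lambda\gtrsim1\text{ contributes }\Omega(\sqrt\lambda)\text{ to the regret.}\tag{12}
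$$

As a first use, take $d$ trees with one internal node each. Give each node a set of mass $1/d$ under an atomless member of $\mathcal U$, and visit all the nodes for all $n$ rounds. If $d=1$, use the set $X$ and any member. Under the assumption of Theorem 3.2, this gives
$$
R(\mathcal U,d,n)\gtrsim\sqrt{dn}.\tag{13}
$$

For $k\ge12$, let $D_k=2^{k-6}$. *Stage* $k$ of a tree consists of the depths in $[D_k,2D_k)$. It has at most $4^{D_k}$ nodes, and a search visits $D_k$ of them. Depths outside the stages in use receive zero rounds.

### B.2 Proof of Theorem 3.2

We first pack disjoint sets greedily, adapting an argument of [BSR26]. Choose any $Q_1\in\mathcal U$. For $j\ge2$, apply the definition of $f_{\mathcal U}$ with $P$ equal to the average of $Q_1,\dots,Q_{j-1}$. This gives $Q_j\in\mathcal U$ and a test $\phi_j$ such that
$$
\mathbb E_P\phi_j\le j^{-4}\qquad\text{and}\qquad\mathbb E_{Q_j}\phi_j\ge1-f_{\mathcal U}(j^{-4})-1/j .
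$$
Let $B_j=\{\phi_j>1/j\}$. Then $Q_j(B_j)\ge\mathbb E_{Q_j}\phi_j-1/j$, and $Q_i(B_j)\le j^{-2}$ for all $i<j$. The sets $A_j=B_j\setminus\bigcup_{l>j}B_l$ are disjoint and satisfy
$$
Q_j(A_j)\ge1-f_{\mathcal U}(j^{-4})-3/j .
$$
Put $A_1=\emptyset$. Give the nodes at depth $i$ of the $d$ trees the sets $A_j$ with $d2^i\le j<d2^{i+1}$.

Let $\mathcal K$ be the set of $k\in[12,K]$ with $2^k\ge5\log d$ and $\rho_k\ge8^{-k}$. In a stage $k\in\mathcal K$ we have $j^4\le e^{2^k}$ and $3/j\le\frac12\,8^{-k}$. Hence $Q_j(A_j)\ge\rho_k/2$.

Search the trees one after another, playing $Q_j$ while visiting $A_j$. In stage $k\in\mathcal K$, spend $\lfloor n\theta_k/D_k\rfloor$ rounds at each visited node, where
$$
\theta_k=\frac1{3d}\Big(\frac{a_k^2}{\|a_{\mathcal K}\|_2^2}+2^{k-K}\Big).
$$
This uses at most $n$ rounds. Since $n\theta_k/D_k\ge21/\rho_K\ge21/\rho_k$, every such visit has $\lambda\gtrsim n\theta_k\rho_k/D_k\gtrsim1$. By (12),
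$$
R(\mathcal U,d,n)\gtrsim d\sum_{k\in\mathcal K}\sqrt{n\theta_k\rho_kD_k}\gtrsim\sqrt{dn}\,\|a_{\mathcal K}\|_2 .
$$
The remaining indices satisfy $\sum_{k\notin\mathcal K}a_k^2\lesssim\log(2d)$. Combining this with (13) proves the theorem. ∎

### B.3 Proof of Theorem 3.3

The upper bound is Theorem 3.1. For the lower bound, we first show that an $f$-smooth adversary can aim at many scales in the same round.

**Lemma B.1.** *Let $\mathcal K$ be a finite set of indices $k\ge12$ with $\rho_k\ge2\alpha_k$, such that $\rho_{k'}\le\frac34\rho_k$ whenever $k<k'$ are both in $\mathcal K$. For each $k\in\mathcal K$, take at most $u_k$ disjoint sets of $P$-measure $2^k\alpha_k/u_k$. Let $Q$ give weight $\rho_k/(10u_k)$ to $P(\cdot\mid A)$ for each such set $A$, and the remaining weight to $P$. Then $Q\in\mathcal U_f$.*

*Proof.* The listed weights sum to at most $2/5$, so $Q$ is a distribution. The function $g(\alpha)=1-f(\alpha)-\alpha$ is concave and nonnegative, and $g(\alpha_k)\ge\rho_k/2$. Therefore
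$$
\rho_k(1-\alpha)\min\{1,\alpha/\alpha_k\}\le2g(\alpha)\qquad\text{for all }k\in\mathcal K.
$$
Let $\phi$ be a test with $\mathbb E_P\phi=\alpha$. Since $v-\alpha\le(1-\alpha)v$ for $v\le1$,
$$
\mathbb E_Q\phi-\alpha\le\frac{1-\alpha}{10}\sum_{k\in\mathcal K}\rho_k\min\{1,2^{-k}\alpha/\alpha_k\}.
$$
The terms with $\alpha_k\le\alpha$ contribute at most $\frac8{10}g(\alpha)$, because $\rho_k$ decays geometrically along $\mathcal K$. The other terms contribute at most $\frac2{10}g(\alpha)$, because $\sum_k2^{-k}\le1$. Thus $\mathbb E_Q\phi\le1-f(\alpha)$. ∎

**Choice of stages.** Call $k\le K$ a *drop* if $k=K$ or $\rho_{k+1}\le\frac34\rho_k$. If $k'$ is the first drop at or after $k$, then $a_k\le(2/3)^{(k'-k)/2}a_{k'}$. Summing over the values of $k'-k$ shows that restricting $a$ to the drops changes $\|a\|_{(d)}$ by at most a constant factor.

Let $\mathcal K$ be the set of drops with $k\ge12$ and $\rho_k\ge8^{-k}$. The entries of $a$ at the other drops sum to $O(1)$, and $\mathcal K$ satisfies the conditions of Lemma B.1. In view of (13), it suffices to prove
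$$
R(\mathcal U_f,d,n)\gtrsim\sqrt{dn}\sum_{k\in\mathcal K}a_k\sqrt{\tau_k}
$$
whenever $0\le\tau_k\le1$ and $\sum_k\tau_k\le d$. We may assume $\mathcal K\ne\emptyset$, so that $n\ge2d$.

**The pipeline.** For $k\in\mathcal K$, set
$$
\theta_k=\tfrac1{10}\big(\tau_k/d+2^{-k}+2^{k-K}\big)\qquad\text{and}\qquad u_k=\lceil4d\theta_k\rceil .
$$
Give each node of stage $k$ a set of $P$-measure $2^k\alpha_k/u_k$, and give unused nodes the empty set. These sets can be chosen disjoint. Indeed, $d/u_k\le3\cdot2^k$, so their total measure is at most $\sum_{k\ge12}3\cdot4^k4^{D_k}e^{-2^k}<1$.

Start the $d$ searches $\lfloor n/(2d)\rfloor$ rounds apart. In stage $k$, spend $\lfloor n\theta_k/D_k\rfloor$ rounds at each visited node. This number is at least 6. Since $\sum_k\theta_k\le\frac12$, all searches finish by round $n$.

Stage $k$ lasts at most $n\theta_k$ rounds, and the starting times are at least $n/(4d)$ apart. So at most $u_k$ searches are in stage $k$ at any time. By Lemma B.1, the adversary can simultaneously give every currently visited node, in every stage $k$, probability at least $\rho_k/(10u_k)$.

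A visit in stage $k$ therefore has
$$
\lambda\gtrsim\frac{n\theta_k\rho_k}{2^ku_k}\gtrsim\frac{n\rho_k}{d2^k}\min\{1,d\theta_k\}.
$$
This is $\gtrsim1$, because $n\rho_k/(d2^k)\ge2^{K-k}$ and $d\theta_k\ge2^{k-K}/10$. It is also $\gtrsim n\rho_k\tau_k/(d2^k)$. There are $dD_k$ such visits, so by (12) stage $k$ contributes $\Omega(\sqrt{dn}\,a_k\sqrt{\tau_k})$. ∎

### B.4 Proof of Proposition 3.4

**The function.** Let $k_0=11$. For $r\ge1$, let $W_r=2^{D_{k_{r-1}+1}}$ and $k_r=k_{r-1}+W_r$. *Band* $r$ consists of the $W_r$ indices in $(k_{r-1},k_r]$. On band $r$, set $\rho_k=2^{-k}/W_r$.

Let $1-f$ interpolate linearly between $(0,0)$, the points $(\alpha_k,\rho_k)$ for $k\ge12$, and $(1,1)$. Its slope on $[\alpha_{k+1},\alpha_k]$ is within a factor 2 of $\rho_k/\alpha_k$. This ratio exceeds 2, and at each step it grows by a factor of at least $e^{2^k}2^{-1-D_{k+1}}\ge4$. The slope on $[\alpha_{12},1]$ is at most 1. Hence $1-f$ is concave, and $f$ is a trade-off function.

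Take $d=1$ and $n=4^{k_s}W_s$ for an integer $s\ge1$. Then $K=k_s$, $\|a\|_2^2\le s+2^{12}$, and $\log^*n\lesssim s$. It suffices to force regret $\Omega(s\sqrt n)$.

**The adversary.** Use a single tree of depth $2D_K$, and give its nodes in stage $k$ disjoint sets of measure $2^k\alpha_k$. The stages of band $r$ form $W_r$ disjoint subtrees. Search *all* of these subtrees, for all $r\le s$.

In band $r$, start the searches $n/(2W_r)$ rounds apart, and let each spend $n/(2W_r)$ rounds in each stage, divided equally among its $D_k$ visits. These numbers are integers, and all searches finish by round $n$. At most one search occupies a given stage at any time, so Lemma B.1 applies with $u_k=1$.

A visit in stage $k$ of band $r$ has $\lambda=3.2\,n/(W_r^24^k)$. This is at least 1 in the first half of the band. By (12), the visits of one search have total expected gain $\gtrsim\sum_kD_k\sqrt\lambda\gtrsim\sqrt n$, where the sum runs over that half.

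**The comparator.** Follow the search in band 1 to its end, then follow the search in the subtree of band 2 rooted there, and so on. Let $h^*$ be the threshold at the resulting leaf.

The probability that a given search is hit in round $t$ depends only on the timetable. So the record of which search is hit in each round is independent of the labels. Given this record, the searches are independent of each other, and each has a uniformly random endpoint. Whether a subtree lies on the path of $h^*$ is thus independent of its own hits and labels.

The function $h^*$ is constant on a subtree off the path, with a value fixed by the earlier bands. The hits of such a subtree therefore contribute zero in expectation. Each of the $s$ subtrees on the path contributes $\Omega(\sqrt n)$. ∎

## C Omitted Details in Section 5

*Proof of Corollary 5.1.* By monotonicity of $f$, the right side has the order of $\sum_{k\ge0}\sqrt{2^k\rho_k}$. The upper bound then follows from Theorem 3.3. For the lower bound, note that $\rho_k\ge\alpha_k>0$, so $K\to\infty$ as $n\to\infty$ with $d$ fixed. For large $n$ we thus have $\|a\|_{(d)}\ge\sum_{k<d}\sqrt{2^k\rho_k}$. Now let $d\to\infty$. ∎

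For the Gaussian example, we have $1-G_\mu(\alpha)=\Phi(\Phi^{-1}(\alpha)+\mu)$, where $\Phi$ is the standard normal distribution function. The bounds $-\sqrt2\,u\le\Phi^{-1}(e^{-u^2})\le O(1)-u$ show that the right side of Corollary 5.1 has order $1+\mu$.

*Proof of Corollary 5.2.* Substituting $\alpha=e^{-u}$ shows that $\sum_{k\ge0}2^k\rho_k\asymp1+\kappa$. The first claim follows from Theorem 3.2 with $d=1$, since $R$ is non-decreasing in $d$ and $K\to\infty$. The second claim follows from Theorem 3.1 and the inequality $\|a\|_{(m)}\le\sqrt m\,\|a\|_2$. ∎

*The table.* Here $a_k\asymp2^{k(1-p)/2}$ and $2^K\asymp(n/d)^{1/(1+p)}$, with constants depending on $f$. If $p\ne1$, all the norms $\|a\|_{(m)}$ are comparable to the largest entry of $a$, and Theorem 3.3 gives the stated rates.

If $p=1$, then $\|a\|_{(d)}\asymp\sqrt{\ell\min\{d,\ell\}}$, which gives the lower bounds. For the upper bounds, (8) suffices when $\bar K<\max\{d,16\}$. Otherwise, apply Proposition 4.2 once with $L=\bar K$, and apply (8) to the $O(\log(2+\ell))$ remaining levels. Those levels add only $O(\sqrt{dn\ell})$, so no iterated logarithm appears. ∎
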